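# The exact error exponent of least square regression on random systems of piece-wise polynomials

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kusuoka and Morimoto proposed to price Bermudan derivatives by regression on piece-wise polynomials, using only the grid cells visited by a pilot sample. We determine the $L^2$ error of the resulting continuation values, in probability and up to factors $L^{o(1)}$, where $L$ is the number of paths. The process is any Hörmander type diffusion of their class in $\mathbf R^N$. The dates and the degree $r\ge1$ are fixed, the pay-offs grow at most exponentially, and the last pay-off is non-degenerate.

The best rate over all grid sizes and pilot sizes is $L^{-(r+1)/(2(r+1)+4N/3)}$, which is the classical rate with $N$ replaced by $4N/3$. The critical number of cells for $L^2$ convergence is $L^{3/4}$. For a call on one-dimensional Brownian motion and $r=1$, we also obtain a limit law in the range where sparsely populated cells dominate the error.

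JEL classification: C63, G12. Mathematics Subject Classification: 65C05, 60G40, 62G08.

## 1 Introduction

Regression methods for Bermudan derivatives were developed by Longstaff–Schwartz [9] and Tsitsiklis–Van Roy [14]. Kusuoka–Morimoto [8] estimated the error of the second method by means of
$$\lambda_1(V,\nu)=\int\Big(\sum_i e_i(x)^2\Big)^2\nu(dx),$$
where $\{e_i\}$ is an orthonormal basis of the regression space $V\subset L^2(\nu)$. When $\lambda_1/L\to0$, they control both the price and the $L^2$ error of the continuation values ([8, Theorem 1, Propositions 8 and 9]). Their analysis of re-simulation rests on the $L^2$ estimate. They then proposed a random system of piece-wise polynomials ([8, Section 8]). This paper determines how far the $L^2$ estimate can be improved for that system.

Let $W_0,\dots,W_d$ be smooth vector fields on $\mathbf R^N$, bounded together with all their derivatives. Let $X(t,x)$ solve
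$$dX=W_0(X)dt+\sum_{i=1}^dW_i(X)\circ dB^i,\qquad X(0,x)=x.$$
Consider the fields $W_1,\dots,W_d$ and all iterated brackets of $W_0,\dots,W_d$. The weight of such a field is its length, with $W_0$ counted twice. As in [8], we assume the condition (UFG): for some $\ell_0$, each of these fields is a $C_b^\infty$-linear combination of those of weight at most $\ell_0$. Put $h=\det\sum WW^{\top}$, the sum being over the fields of weight at most $\ell_0$. We fix $x_0$ with $h(x_0)>0$.

Fix $M\ge2$ and $0=T_0<\dots<T_M$. Let $X_j=X(T_j,x_0)$, with law $\nu_j(dx)=\rho_j(x)dx$ for $j\ge1$, and put $P_jf(x)=E[f(X(T_{j+1}-T_j,x))]$. The pay-offs $f_1,\dots,f_M$ are Borel functions with $|f_j(x)|\le Ce^{C|x|}$. The continuation values are
$$\tilde f_M=f_M,\qquad \tilde f_j=P_j(\tilde f_{j+1}\vee f_{j+1}),$$
and the price is $\tilde f_0(x_0)$.

Fix integers $r\ge1$ and $k\ge0$. Let $\mathcal P_r$ be the space of polynomials of degree at most $r$, and let $\kappa=\dim\mathcal P_r$. For $m\ge2$, divide $[-\log m,\log m)^N$ into $m^N$ cubic cells of side $s=2m^{-1}\log m$.

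For each $j=1,\dots,M-1$, draw $n$ independent pilot points with law $\nu_j$. A cell is *selected* at date $j$ if it contains at least $k$ of them. Let $V_j$ be the span of the functions $q1_D$, with $q\in\mathcal P_r$ and $D$ selected. **The system of [8] is the case $k=1$.** When $k=0$ all cells are used, and we set $n=L$.

Let $(X_j^\ell)_j$, $\ell=1,\dots,L$, be independent copies of $(X_j)_j$, independent of the pilot points. Put $g_M=f_M$. For $j=M-1,\dots,1$, let $g_j$ minimize
$$\sum_{\ell=1}^L\big(g(X_j^\ell)-Y_j^\ell\big)^2\quad\text{over }g\in V_j,\qquad Y_j^\ell=(g_{j+1}\vee f_{j+1})(X_{j+1}^\ell).$$
If there are several minimizers, we take the one of least $L^2(dx)$ norm. Finally, let
$$g_0=\frac1L\sum_{\ell=1}^L(g_1\vee f_1)(X_1^\ell),\qquad e_L=\max_{1\le j\le M-1}\|g_j-\tilde f_j\|_{L^2(\nu_j)}.$$

The lower bounds use two conditions on the last pay-off. Put $F=\tilde f_{M-1}$ and $v=P_{M-1}(f_M^2)-F^2$.

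**(C1)** For each $\delta>0$ and all sufficiently small $u>0$, there is an $x$ with $\rho_{M-1}(x)=u$, $|F(x)|\ge u^\delta$ and $v(x)\ge u^\delta$.

**(C2)** Some derivative of $F$ of order $r+1$ is non-zero at a point where $\rho_{M-1}>0$.

By Proposition 7, the pay-off $2+\sin x_1$ satisfies (C1) for every diffusion considered here. Calls and puts on Brownian motion satisfy both conditions.

From now on $m$ and $n$ are deterministic functions of $L$, and
$$\theta=\min\{1,n/L\}.$$
For non-negative random variables we write $A_L\preceq B_L$ if $P(A_L\le L^\varepsilon B_L)\to1$ for every $\varepsilon>0$. We write $A_L\approx B_L$ if both $A_L\preceq B_L$ and $B_L\preceq A_L$ hold. All limit statements below remain valid along subsequences of $L$. The main range of parameters is
$$L^\eta\le m^N\le\theta L^{1+o(1)}\quad\text{for some }\eta>0.\tag{1}$$

**Theorem 1** (1) *In the range* (1),
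$$e_L^2\preceq m^{-2(r+1)}+\frac{m^N}{\theta L}+\frac{m^{2N}\theta^{2k}}{L},\qquad |g_0-\tilde f_0(x_0)|^2\preceq m^{-2(r+1)}+\frac{m^N}{\theta L}.$$

(2) *Assume* (C1). *In the range* (1),
$$e_L^2\succeq\frac{m^N}{\theta L}+\frac{m^{2N}\theta^{2k}}{L}.$$
*If instead $m^N\ge\theta L^{1+\eta}$ for some $\eta>0$, then $e_L\ge\frac12\|F\|_{L^2(\nu_{M-1})}>0$ for all large $L$.*

(3) *Assume* (C2). *There is a $c>0$ such that $e_L\ge cm^{-(r+1)}$ for all $m,n,L$.*

Under (C1) and (C2), the upper bound for $e_L$ is therefore exact throughout the range (1).

**Corollary 2** *Assume* (C1), *and put $N_k=\frac{2k+2}{2k+1}N$.*

(1) *If* (C2) *also holds, then every choice of $m$ and $n$ gives*
$$e_L\succeq L^{-(r+1)/(2(r+1)+N_k)},$$
*and some choice gives $\approx$.*

(2) *Let $m^N=L^{a+o(1)}$ with $a>0$. If $a<\frac{2k+1}{2k+2}$, then $e_L\to0$ in probability for a suitable $n$. If $a>\frac{2k+1}{2k+2}$, there is a $c>0$ such that $P(e_L\ge c)\to1$ for every choice of $n$.*

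(3) *Let $k=1$, $m^N\ge L^\eta$ and $L^\eta m^N\le n\le L$ for some $\eta>0$. Then $\lambda_1(V_j,\nu_j)\approx m^Nn$. In probability, $e_L\to0$ if $m^Nn\le L^{3/2-\eta}$, and $e_L\to\infty$ if $m^Nn\ge L^{3/2+\eta}$.*

For the system of [8], the critical size of $\lambda_1$ is thus $L^{3/2}$ rather than $L$. The best rate is Stone's rate [13] in dimension $4N/3$. Without a pilot sample it is Stone's rate in dimension $2N$. So the pilot sample improves the exponent, but no pilot size restores the dimension $N$. Requiring more pilot points per cell brings it arbitrarily close to $N$. For comparison, Theorems 1 and 18 of [8] together give a rate no better than $L^{-1/6}$, although their bounds involve only $L^4$ norms of the pay-offs.

The last term in the bound for $e_L^2$ arises as follows. About $m^N$ cells have probability near $1/L$, and about
$$K=m^N\theta^k$$
of them are selected. In a cell containing exactly $\kappa$ paths, regression is interpolation. It amplifies the noise by more than $\lambda$ with probability about $1/\lambda$. The worst cell therefore contributes $K^2/L$. This term is absent from the bound on $g_0$, and our lower bounds concern the continuation values only.

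Several earlier results are related.

- Glasserman–Yu [4] found critical sample sizes for global polynomials, with the exact Gram matrix in place of the empirical one. Zanger [15] gives general upper bounds for the Longstaff–Schwartz algorithm.
- The analyses of least squares in [2], [8] and [11] work on an event where the empirical Gram matrix is invertible. This fails as soon as the paths miss one selected cell.
- It is known that local polynomial fits can have infinite variance under random design (Seifert–Gasser [12]). For a single regression with bounded responses, truncating the fit removes this difficulty ([6, Theorem 11.3], [10]).

Our contribution is the exact error exponent, in probability, of the untruncated method of [8].

Section 2 treats interpolation at random points. Sections 3 and 4 contain estimates for the diffusion and for the cells. Section 5 proves the results above, and Section 6 gives the limit law. The letters $c$ and $C$ denote positive constants independent of $L$, $m$ and $n$.

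## 2 Preliminary results

For $z=(z_1,\dots,z_\kappa)\in(\mathbf R^N)^\kappa$, let $\Delta(z)=\det(z_i^\alpha)_{i\le\kappa,\,|\alpha|\le r}$. This is a non-zero polynomial, so interpolation at $z$ is uniquely solvable for almost every $z$ (see also [3]). Define $\varphi_i=\varphi_i(\cdot\,;z)\in\mathcal P_r$ by $\varphi_i(z_a)=\delta_{ia}$, and put
$$\Lambda(z)=\max_i\sup_{[0,1]^N}|\varphi_i|.$$

The general small ball inequality for polynomials [1] gives a tail exponent for $\Lambda$ that deteriorates with $r$. We need the exponent one, and we obtain it from an identity.

Let $w_i(z)$ be the coefficient of $x_1^r$ in $\varphi_i$. Then $w_i=\Delta_i/\Delta$, where the cofactor $\Delta_i$ is a non-zero polynomial. Let $t_a$ denote the first coordinate of $z_a$.

**Proposition 3** *Wherever $\Delta\Delta_1\cdots\Delta_\kappa\ne0$,*
$$r!\,w_i=\sum_S\det\Big(\frac{\partial\log|w_b|}{\partial t_a}\Big)_{a,b\in S},$$
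*where $S$ runs over the $r$-element subsets of $\{1,\dots,\kappa\}\setminus\{i\}$.*

*Proof.* The matrix of $\partial/\partial x_1$ on $\mathcal P_r$ in the basis $\{\varphi_b\}$ is $H_{ab}=(\partial\varphi_b/\partial x_1)(z_a)$. Hence $H^{r+1}=0$ and $(H^r)_{ii}=r!\,w_i$.

Differentiating the relations $\varphi_b(z_l;z)=\delta_{bl}$ with respect to $t_a$ gives $\partial\varphi_b/\partial t_a=-H_{ab}\varphi_a$. Taking the coefficient of $x_1^r$, we get
$$G_{ab}:=\frac{\partial\log|w_b|}{\partial t_a}=-w_aH_{ab}w_b^{-1}.$$
So $-G$ is conjugate to $H$ by a diagonal matrix. For real $x$ it follows that
$$\det(I+xG)=1,\qquad (I+xG)^{-1}=\sum_{p=0}^rx^p(-G)^p,\qquad((-G)^r)_{ii}=r!\,w_i.$$
By Cramer's rule, the $(i,i)$ entry of the inverse is the determinant of $I+xG$ with row and column $i$ deleted. Comparing the coefficients of $x^r$ proves the identity. ∎

**Proposition 4** *Let $z$ be uniformly distributed on $([0,1]^N)^\kappa$.*

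(1) *$P(\Lambda>\lambda)\le C\lambda^{-1}(\log\lambda)^r$ for $\lambda\ge2$. In particular $E[\Lambda^p]<\infty$ for $0<p<1$.*

(2) *$P(\sup_{[0,1]^N}|\varphi_\kappa|>\lambda)\ge c\lambda^{-1}$ for $\lambda\ge1$.*

Assertion (2) is essentially a case of a result of Gregoratti–Maran [5] on matrices with i.i.d. rows. We include a direct proof.

*Proof.* (1) Let $J\subset\mathbf R^N$ be a bounded box. We first show that
$$\mathrm{Leb}\{z\in J^\kappa;\ |w_i(z)|>\lambda\}\le C\lambda^{-1}(\log\lambda)^r.\tag{2}$$
For $A>0$ let $\mathcal Z_A=\{z\in J^\kappa;\ \max_b|\log|w_b||\le A\}$. A fixed non-zero polynomial is bounded on $J^\kappa$, and by [1] its modulus is below $\varepsilon$ on a set of measure at most $C\varepsilon^c$. Applying this to $\Delta$ and to each $\Delta_b$ gives $\mathrm{Leb}(J^\kappa\setminus\mathcal Z_A)\le Ce^{-cA}$.

Fix $S$, and fix all coordinates other than $(t_a)_{a\in S}$. Consider the map
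$$(t_a)_{a\in S}\mapsto(\log|w_b|)_{b\in S}.$$
A preimage of $y\in\mathbf R^r$ with non-zero Jacobian is a non-degenerate solution of the $r$ polynomial equations $\Delta_b^2=e^{2y_b}\Delta^2$, $b\in S$. By Bézout's inequality, there are at most $(2r\kappa)^r$ such solutions.

The area formula now bounds the integral of the absolute Jacobian over the section of $\mathcal Z_A$ by $(2r\kappa)^r(2A)^r$. Integrating over the other coordinates and using Proposition 3, we obtain
$$\int_{\mathcal Z_A}|w_i|\,dz\le CA^r.$$
The left side of (2) is thus at most $CA^r/\lambda+Ce^{-cA}$. Taking $A=c^{-1}\log\lambda$ proves (2).

Next we pass from leading coefficients to values by a projective map. For $y\in[2,3]^N$ and $x_1<y_1$, put
$$\psi(x)=(y_1-x_1)^{-1}(1,\ x_2-y_2,\ \dots,\ x_N-y_N),\qquad(\Theta q)(\zeta)=\zeta_1^r\,q(\psi^{-1}(\zeta)).$$
The map $\psi$ is a diffeomorphism onto $\{\zeta_1>0\}$. The map $\Theta$ sends $(x-y)^\alpha$ to $(-1)^{\alpha_1}\zeta_1^{r-|\alpha|}\zeta_2^{\alpha_2}\cdots\zeta_N^{\alpha_N}$. So $\Theta$ is a linear bijection of $\mathcal P_r$, and the coefficient of $\zeta_1^r$ in $\Theta q$ is $q(y)$.

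Write $\psi(z)=(\psi(z_1),\dots,\psi(z_\kappa))$. Evaluation at these points shows that $\Theta\varphi_i(\cdot\,;z)=\psi_1(z_i)^r\varphi_i(\cdot\,;\psi(z))$. Since $0<\psi_1\le1$ on $[0,1]^N$,
$$|\varphi_i(y;z)|\le|w_i(\psi(z))|.$$
The vector $\psi(z)$ has a bounded density with bounded support. Hence (2) gives the required tail bound for $|\varphi_i(y;z)|$.

Finally, choose $y^1,\dots,y^\kappa\in[2,3]^N$ with $\Delta(y^1,\dots,y^\kappa)\ne0$. Then $\sup_{[0,1]^N}|q|\le C\max_a|q(y^a)|$ on $\mathcal P_r$, and assertion (1) follows.

(2) Write $z=(z',z_\kappa)$ and $Q(x)=\Delta(z',x)$, so that $\varphi_\kappa=Q/Q(z_\kappa)$. The standard lattice $(\frac14,\dots,\frac14)+\frac{\alpha}{2r}$, $|\alpha|\le r$, has $\Delta\neq0$. Suppose that $z'$ consists of its points with $\alpha\ne(r,0,\dots,0)$. Then $Q$ is a non-zero multiple of $\prod_{i=0}^{r-1}(x_1-\frac14-\frac i{2r})$.

For every $z'$ in a neighbourhood of this configuration, $Q$ therefore has opposite signs on the sections $x_1=0$ and $x_1=\frac14+\frac1{4r}$ of the unit cube. It also satisfies $\sup|Q|\ge c_0>0$ and $|\nabla Q|\le C$ on the cube. Each line through the cube parallel to the first axis contains a zero of $Q$. It thus contains an interval of length $c/\lambda$ in the cube on which $|Q|<c_0/\lambda$. Fubini's theorem finishes the proof. ∎

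## 3 Estimates for Hörmander type diffusion processes

We use the following results of [8, Propositions 13–15], the first two of which come from [7]. Fix $t>0$. If $h(x)>0$, then $X(t,x)$ has a smooth density $p(t,x,\cdot)$, which vanishes where $h=0$. For all multi-indices $\alpha,\beta$, all $\delta\in(0,1/N)$ and all $l\ge1$, we have on $\{h(x)>0,\ h(y)>0\}$
$$p(t,x,y)\le Ch(x)^{-C}e^{-c|y-x|^2},\tag{3}$$
$$|\partial_x^\alpha\partial_y^\beta p(t,x,y)|\le Ch(x)^{-C}p(t,x,y)^{1-\delta},\tag{4}$$
$$p(t,x,y)\le Ch(x)^{-C}h(y)^l.\tag{5}$$
The constants may depend on $t,\alpha,\beta,\delta,l$. Since the vector fields are bounded, each $\tilde f_j$ grows at most exponentially.

**Proposition 5** *Let $\delta\in(0,1)$.*

(1) *For $1\le j\le M$, we have $\rho_j(x)\le Ce^{-c|x|^2}$, and $\rho_j^\delta$ is Lipschitz continuous.*

(2) *Let $1\le j\le M-1$, and let $f$ be a Borel function of at most exponential growth. For each $\alpha$, we have $|\partial^\alpha P_jf|\le C\rho_j^{-\delta}$ on $\{\rho_j>0\}$.*

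*Proof.* (1) Use (3) and (4) with $x=x_0$. By (4) and the boundedness of $\rho_j$, the continuous function $\rho_j^\delta$ has a bounded gradient wherever it is positive.

(2) By (3) and (4), we may differentiate under the integral sign, and $|\partial^\alpha P_jf(x)|\le Ch(x)^{-C}e^{C|x|}$. Inequality (5) with a large $l$ gives $h^{-C}\le C'\rho_j^{-\delta/2}$. Assertion (1) gives $e^{C|x|}\le C'\rho_j^{-\delta/2}$. ∎

The next statement shows that every small level of the density is nearly attained on a large ball. This is why the lower bounds hold for all the diffusions considered.

**Proposition 6** *Let $\delta\in(0,1)$ and $1\le j\le M-1$. For all small $u>0$, there is a ball $B$ of radius $u^\delta$ on which $u/2\le\rho_j\le2u$. If $j=M-1$ and* (C1) *holds, then $B$ can be chosen so that also*
$$|F|\ge u^\delta,\qquad v\ge u^\delta,\qquad P_{M-1}(f_M^4)\le u^{-\delta}\qquad\text{on }B.$$

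*Proof.* The function $\rho_j$ is continuous and tends to zero at infinity, so it takes the value $u$. Centre $B$ at such a point. On $B$, the function $\rho_j^{\delta/2}$ varies by at most $Cu^\delta=o(u^{\delta/2})$. This proves the first claim.

For the second claim, take the centre given by (C1) with $\delta/4$ in place of $\delta$. By Proposition 5(2), each of $|\nabla F|$, $|\nabla v|$ and $P_{M-1}(f_M^4)$ is at most $Cu^{-\delta/4}$ on $B$. So $F$ and $v$ vary there by at most $Cu^{3\delta/4}=o(u^{\delta/4})$. ∎

**Proposition 7** (1) *The pay-off $f_M(x)=2+\sin x_1$ always satisfies* (C1).

(2) *For Brownian motion in $\mathbf R^N$, the pay-offs $x_1\vee0$ and $(1-e^{x_1})\vee0$ satisfy* (C1) *and* (C2).

*Proof.* (1) Clearly $F\ge1$. For any $a$, the set $\{y;\ |\sin y-a|\le\varepsilon\}$ meets each unit interval in measure at most $C\sqrt\varepsilon$. By (3),
$$P\big(|f_M(X_M)-F(x)|\le\varepsilon\ \big|\ X_{M-1}=x\big)\le Ch(x)^{-C}\sqrt\varepsilon.$$
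Choosing $\varepsilon$ so that the right side equals $1/2$ gives $v\ge ch^{4C}$. By (5), $v\ge c_\delta\rho_{M-1}^{\delta/2}$ for every $\delta>0$.

(2) Consider points $x=(y,0,\dots,0)$. For the call, $F\to\infty$ and $v\to T_M-T_{M-1}$ as $y\to\infty$. For the put, $F\to1$ and $e^{-2y}v$ has a positive limit as $y\to-\infty$. Since the density is Gaussian, (C1) follows in both cases. Neither function $F$ is a polynomial, so (C2) holds. ∎

## 4 Random cells

In this section we assume (1), so that $K\le m^N\le L^2$ for large $L$. We fix $j\in\{1,\dots,M-1\}$ and omit it from $\nu_j$, $\rho_j$ and $X_j^\ell$.

For a cell $D$, let $\mu_D=L\nu(D)$, and let $L_D$ be the number of $\ell$ with $X^\ell\in D$. Call $D$ *regular* if it meets $\{\rho\ge L^{-2}\}$. A regular cell is *heavy* if $\mu_D\ge(\log L)^2$, and *light* otherwise.

**Proposition 8** (1) *For large $L$, the regular cells cover $\{\rho\ge L^{-2}\}$. On each of them $\sup_D\rho\le2\inf_D\rho$, and*
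$$\sup_Dq^2\le\frac C{\nu(D)}\int_Dq^2d\nu,\qquad q\in\mathcal P_r.\tag{6}$$
*Moreover $\int_{\{\rho<L^{-2}\}}(1+\tilde f_j^2)\,d\nu\preceq L^{-2}$.*

(2) *With probability tending to one, the following hold together. Every $X^\ell$ lies in a regular cell, every cell satisfies $L_D\le2\max\{\mu_D,(\log L)^2\}$, and every heavy cell satisfies*
$$\int_Dq^2d\nu\le\frac2L\sum_{X^\ell\in D}q(X^\ell)^2,\qquad q\in\mathcal P_r.\tag{7}$$

*Proof.* (1) The set $\{\rho\ge L^{-2}/2\}$ lies in $\{|x|\le C\sqrt{\log L}\}$, which is inside the grid for large $L$.

For the comparison of densities we argue as in [8, Proposition 21]. Take $\delta\in(0,1)$ with $2\delta<\eta/N$. The oscillation of $\rho^\delta$ on a cell is $O(s)=o(L^{-2\delta})$. This gives $\sup_D\rho\le2\inf_D\rho$. Inequality (6) follows by scaling and the equivalence of norms on $\mathcal P_r$.

By Proposition 5, the last integral is at most $CL^{-2(1-2\delta)}\int\rho^\delta dx$ for every small $\delta$.

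(2) The first property holds because $L\nu(\rho<L^{-2})\to0$. By Bernstein's inequality, the second fails for a given cell with probability at most $e^{-c(\log L)^2}$.

For a heavy cell, let $\{e_a\}$ be an orthonormal basis of $\mathcal P_r$ in $L^2(D,\nu)$. By (6), both the supremum of $|e_ae_b1_D|$ and the variance of $e_ae_b1_D$ are at most $C/\nu(D)$. By Bernstein's inequality, its empirical mean is within $1/(2\kappa)$ of $\delta_{ab}$, except with probability $2e^{-c\mu_D}$. These bounds for all $a,b$ imply (7). A union bound over at most $L^2$ cells completes the proof. ∎

For $y\in\mathbf R^L$, let $g^y\in V_j$ be the least square fit to $y$ of least $L^2(dx)$ norm. It is determined separately in each cell, and it vanishes on cells with $L_D=0$. The following estimates are uniform in $y$. This allows the same paths to be used at all dates.

**Proposition 9** *With probability tending to one,*
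$$\max_\ell|g^y(X^\ell)|\le C(\log L)|y|_\infty\quad\text{for all }y.\tag{8}$$
*Also,*
$$\sup_{|y|_\infty\le1}\ \sum_{D\ \mathrm{light}}\int_D(g^y)^2d\nu\preceq\frac{K^2}L.\tag{9}$$

*Proof.* Work on the event of Proposition 8(2), and let $|y|_\infty\le1$. In each cell, $\sum_{X^\ell\in D}g^y(X^\ell)^2\le L_D$. This gives (8) on light cells. On heavy cells, (6) and (7) give $\sup_D(g^y)^2\le CL_D/\mu_D\le 2C$.

In each light cell take the first $\kappa$ of the points $X^\ell$ that it contains. If there are fewer, complete them with auxiliary independent points of law $\nu(\cdot\,|D)$. Rescale $D$ to the unit cube, and let $\Lambda_D$ be the value of $\Lambda$ at these $\kappa$ points.

If $L_D\ge\kappa$, Lagrange's formula and (8) give
$$\sup_D|g^y|\le C(\log L)\Lambda_D.$$
The same bound holds in a selected cell with $L_D<\kappa$. Indeed, the polynomial equal to $y_\ell$ at each $X^\ell\in D$ and to zero at the auxiliary points is a minimizer. The $L^2(D,dx)$ norm of $g^y$ is no larger than the norm of this polynomial. Hence the left side of (9) is at most
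$$CL^{-1}(\log L)^4\sum{}'\Lambda_D^2,$$
where $\sum'$ runs over the selected light cells.

We now estimate this sum without restricting to the above event. Condition on the pilot points and on the cell to which each $X^\ell$ belongs. The rescaled points of a light cell are then independent, with densities at most $2$. By Proposition 4(1), the conditional mean of $\Lambda_D^p$ is at most $C_p$ for $0<p<1$.

A light cell is selected with probability at most $\min\{1,(n\nu(D))^k\}\le\theta^k(\log L)^{2k}$. So $E[\sum'\Lambda_D^p]\le C_pK(\log L)^{2k}$. Markov's inequality gives
$$\sum{}'\Lambda_D^2\le\Big(\sum{}'\Lambda_D^p\Big)^{2/p}\preceq K^{2/p}\le K^2L^{4/p-4}.$$
Since $p$ can be taken arbitrarily close to $1$, this proves (9). ∎

## 5 Proofs of Theorem 1 and Corollary 2

**Proof of Theorem 1(1).** Put
$$R=m^{-2(r+1)}+\frac{m^N}{\theta L},\qquad |f|_j^2=\frac1L\sum_\ell f(X_j^\ell)^2.$$
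On each selected regular cell, let $\tau_j$ be the Taylor polynomial of degree $r$ of $\tilde f_j$ at the centre. Let $\tau_j=0$ elsewhere, so that $\tau_j\in V_j$.

On regular cells $\rho_j\ge L^{-2}/2$. By Proposition 5(2), we have $|\tilde f_j|\preceq1$ uniformly on them, and $|\tilde f_j-\tau_j|\preceq m^{-(r+1)}$ uniformly on the selected ones.

For $0\le p\le1$,
$$p\,P(\mathrm{Bin}(n,p)<k)=\sum_{i=1}^{k}\frac{i}{n+1}P(\mathrm{Bin}(n+1,p)=i)\le\frac kn.$$
The expected total mass of the unselected cells is thus at most $km^N/n$. Together with Proposition 8(1), this gives $E\|\tilde f_j-\tau_j\|_{L^2(\nu_j)}^2\preceq R$. Since $\tau_j$ is independent of the paths, Markov's inequality gives
$$\|\tilde f_j-\tau_j\|_{L^2(\nu_j)}^2+|\tilde f_j-\tau_j|_j^2\preceq R.\tag{10}$$

We next use the contraction in empirical norms from [8, Proposition 2]. Let $\Pi_j$ be the orthogonal projection of $\mathbf R^L$ onto $\{(g(X_j^\ell))_\ell;\ g\in V_j\}$. Put
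$$\xi_j^\ell=(\tilde f_{j+1}\vee f_{j+1})(X_{j+1}^\ell)-\tilde f_j(X_j^\ell).$$
Since $|Y_j^\ell-\tilde f_j(X_j^\ell)-\xi_j^\ell|\le|(g_{j+1}-\tilde f_{j+1})(X^\ell_{j+1})|$, we have
$$|g_j-\tilde f_j|_j\le|\tau_j-\tilde f_j|_j+L^{-1/2}|\Pi_j\xi_j|+|g_{j+1}-\tilde f_{j+1}|_{j+1}.$$

Given the pilot points and $X_j^1,\dots,X_j^L$, the variables $\xi_j^\ell$ are independent and centred. When all $X_j^\ell$ lie in regular cells, their conditional variances are uniformly $\preceq1$, by Proposition 5(2). The rank of $\Pi_j$ is at most $\kappa m^N$, so $|\Pi_j\xi_j|^2\preceq m^N$. Backward induction yields
$$|g_j-\tilde f_j|_j^2\preceq R,\qquad j=1,\dots,M-1.\tag{11}$$
The estimate for $g_0$ follows from (11) with $j=1$ and Chebyshev's inequality.

Let $\mathcal L_j$ be the union of the light cells. On the event of Proposition 8(2), both $g_j$ and $\tau_j$ vanish outside the regular cells. By (7), (10) and (11),
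$$\int_{\mathbf R^N\setminus\mathcal L_j}(g_j-\tilde f_j)^2d\nu_j\le2\|\tilde f_j-\tau_j\|_{L^2(\nu_j)}^2+4|g_j-\tau_j|_j^2\preceq R.\tag{12}$$

With probability tending to one, $\max_{j,\ell}|X_j^\ell|\le C\sqrt{\log L}$. Hence $\max_{j,\ell}|f_j(X_j^\ell)|\preceq1$. By (8) and backward induction, $\max_\ell|Y_j^\ell|\preceq1$ for each $j$. Since $\nu_j(\mathcal L_j)\le m^N(\log L)^2/L$, estimate (9) gives
$$\int_{\mathcal L_j}(g_j-\tilde f_j)^2d\nu_j\preceq\frac{K^2}L+\frac{m^N}L.$$
Adding (12) completes the proof. ∎

In the proofs of assertions (2) and (3), we write $g,\nu,\rho$ for $g_{M-1},\nu_{M-1},\rho_{M-1}$.

**Proof of Theorem 1(2).** The function $g$ can be non-zero on a cell only if the cell contains a path at date $M-1$. When $k\ge1$, the cell must also contain a pilot point. So $g$ is non-zero on at most $\theta L$ cells, and
$$P(g\not\equiv0\text{ on }D)\le\theta L\nu(D).\tag{13}$$
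If $m^N\ge\theta L^{1+\eta}$, then $\nu(g\ne0)\le C\theta Ls^N\to0$. This proves the last claim, because $\|F\|_{L^2(\nu)}>0$ by (C1).

Now assume (1). Fix $\varepsilon\in(0,1)$, and take $0<\delta\le\varepsilon$ with $2\delta<\eta/N$. We apply Proposition 6 at two levels $u$, both satisfying $L^{-2}\le u\to0$. At either level, the ball $B$ lies inside the grid, $u^\delta\ge L^{-2\varepsilon}$, and $s=o(u^\delta)$. The constants appearing in exponents below do not depend on $\varepsilon$.

*Step 1: cells that are missed.* Take $u=L^{-\varepsilon}m^N/(\theta L)$, and let $B'$ be the ball concentric with $B$ of half the radius. The cell containing a point $x\in B'$ lies in $B$. By (13),
$$P(g(x)\ne0)\le2L^{-\varepsilon}(2\log m)^N\to0.$$
By Markov's inequality, $g$ vanishes on at least half the volume of $B'$ with probability tending to one. On that event,
$$e_L^2\ge c\,u^{N\delta}\,u\,u^{2\delta}\ge L^{-C\varepsilon}\frac{m^N}{\theta L}.$$

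*Step 2: cells in which $g$ interpolates.* Take $u=L^{-1-\varepsilon}m^N$, and let $\mathcal C$ be the family of cells contained in $B$. Then
$$\#\mathcal C\ge m^NL^{-C\varepsilon},\qquad \tfrac12L^{-\varepsilon}\le\mu_D\le2L^{-\varepsilon}(2\log m)^N\quad(D\in\mathcal C).$$
Let $A_D$ be the event that $L_D=\kappa$ and that exactly $k$ of the first $\theta L$ pilot points lie in $D$. The second requirement is omitted when $k=0$. Put
$$a_D=\frac{\mu_D^\kappa}{\kappa!}\cdot\frac{(\theta\mu_D)^k}{k!}\ge c\,\theta^kL^{-(\kappa+k)\varepsilon}.$$
Since $\mu_D\to0$ uniformly and $\theta L\to\infty$, the multinomial formula gives, uniformly in $D\ne D'$,
$$P(A_D)=(1+o(1))a_D,\qquad P(A_D\cap A_{D'})\le a_Da_{D'}.\tag{14}$$

On $A_D$, the cell is selected and $g=\sum_{i=1}^\kappa Y_i\varphi_i$ on $D$. Here $Y_1,\dots,Y_\kappa$ are the values of $f_M(X_M^\ell)$ on the paths in $D$, and the $\varphi_i$ are the Lagrange polynomials for their positions at date $M-1$.

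Given $A_D$, the rescaled positions are independent with densities at least $1/4$. By Proposition 4(2) and the equivalence of norms, for $\lambda\ge1$,
$$P\Big(\int_D\varphi_\kappa^2\,d\nu\ge\lambda^2\nu(D)\ \Big|\ A_D\Big)\ge\frac c\lambda.$$

Fix the positions and $Y_1,\dots,Y_{\kappa-1}$. The integral $\int_D(g-F)^2d\nu$ is then a non-negative quadratic polynomial in $Y_\kappa$. It is therefore at least
$$(Y_\kappa-y)^2\int_D\varphi_\kappa^2\,d\nu,$$
for a number $y$ determined by the fixed data.

Let $v_2$ and $v_4$ be the conditional second and fourth central moments of $Y_\kappa$, and let $\gamma$ be its conditional mean minus $y$. Proposition 6 gives $v_2\ge u^\delta$ and $v_4\le16u^{-\delta}$. By the Paley–Zygmund inequality and $v_4\ge v_2^2$, the conditional probability that $(Y_\kappa-y)^2\ge u^\delta/2$ is at least
$$\frac14\cdot\frac{(v_2+\gamma^2)^2}{8(v_4+\gamma^4)}\ge\frac{v_2^2}{32v_4}\ge\frac{u^{3\delta}}{512}.$$

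Let $A_D'$ be the intersection of $A_D$ with the event $\int_D(g-F)^2d\nu\ge\lambda^2\nu(D)u^\delta/2$. We have shown that
$$b_D:=P(A_D'\,|\,A_D)\ge cu^{3\delta}/\lambda.$$

*Step 3: the worst cell.* Given the pilot points and the cell of each path at date $M-1$, the data in different cells are independent. By (14), $P(A'_D\cap A'_{D'})\le a_Db_Da_{D'}b_{D'}$ for $D\neq D'$. So $\mathcal N=\sum_{D\in\mathcal C}1_{A'_D}$ satisfies, for a constant $C_1$ and large $L$,
$$E[\mathcal N]\ge KL^{-C_1\varepsilon}/\lambda,\qquad E[\mathcal N^2]\le E[\mathcal N]+(1+o(1))E[\mathcal N]^2.$$

Take $\lambda=KL^{-(C_1+1)\varepsilon}$. Along those $L$ for which $\lambda\ge1$, we have $E[\mathcal N]\to\infty$, and hence $P(\mathcal N>0)\to1$. On $\{\mathcal N>0\}$,
$$e_L^2\ge\lambda^2L^{-1-\varepsilon}u^\delta/4\ge L^{-C\varepsilon}K^2/L.$$
For the remaining $L$, we have $K^2/L\le L^{2(C_1+1)\varepsilon}m^N/(\theta L)$, so Step 1 gives a bound of the same form. Since $\varepsilon$ was arbitrary, the proof is complete. ∎

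**Proof of Theorem 1(3).** By (C2), there are a multi-index $\alpha$ with $|\alpha|=r+1$ and a cube of side $\sigma\le1$ on which $\rho\ge c$ and $|\partial^\alpha F|\ge c$. Divide this cube into $m^N$ equal subcubes. Since $s\ge1/m$, each subcube contains a cube $Q$ of side $\sigma'=\sigma/(2m)$ in whose interior $g$ agrees with an element of $\mathcal P_r$.

Fix a non-negative $\phi\in C_c^\infty((0,1)^N)$ with integral one, and let $\phi_Q$ be its copy on $Q$ under translation and dilation. Integration by parts gives
$$c\,\sigma'^N\le\Big|\int_Q\phi_Q\,\partial^\alpha F\,dx\Big|=\Big|\int_Q(F-g)\,\partial^\alpha\phi_Q\,dx\Big|\le C\sigma'^{\,N/2-r-1}\|F-g\|_{L^2(Q,dx)}.$$
Squaring and summing over the $m^N$ cubes $Q$ proves the claim. ∎

**Proof of Corollary 2.** (1) and (2). A maximum is at least a weighted geometric mean, so
$$\max\{\theta^{-1},\,m^N\theta^{2k}\}\ge m^{N/(2k+1)}.$$
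In the range (1), Theorem 1(2) therefore gives $e_L^2\succeq m^{N_k}/L$.

Every subsequence has a further subsequence along which
$$\frac{\log m^N}{\log L}\to a\in[0,\infty],\qquad\frac{\log(\theta L)}{\log L}\to b\in[0,1].$$
There are three cases.

- If $a>b$, then $e_L\ge\frac12\|F\|_{L^2(\nu_{M-1})}$ eventually.
- If $0<a\le b$, then (1) holds and $e_L^2\succeq m^{N_k}/L$. Under (C2) we get $e_L^2\succeq m^{-2(r+1)}+m^{N_k}/L$.
- If $a=0$ and (C2) holds, then $e_L\ge L^{-o(1)}$.

These give the lower bounds in both assertions.

For the upper bounds, take $n=\lceil Lm^{-N/(2k+1)}\rceil$ when $k\ge1$. If $m^N\ge L^\eta$ and $m^{N_k}\le L$, then (1) holds, and Theorem 1(1) gives $e_L^2\preceq m^{-2(r+1)}+m^{N_k}/L$. The same is true for $k=0$. This proves assertion (2). For assertion (1), take $m=\lceil L^{1/(2(r+1)+N_k)}\rceil$.

(3) The last two claims follow directly from Theorem 1. It remains to estimate $\lambda_1$.

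Since $n\le L$, all selected cells are regular with probability tending to one. On such a cell, $\sum_ie_i^2$ has integral $\kappa$, and by (6) it is at most $C/\nu_j(D)$. Hence $\lambda_1(V_j,\nu_j)$ lies between two constant multiples of
$$\sum_{D\ \mathrm{selected}}\nu_j(D)^{-1}.$$
This sum has mean at most $nm^N$, which gives the upper bound.

For the lower bound, fix $0<\varepsilon<\eta$ and use Proposition 6 with $u=L^\varepsilon/n$ and $\delta=\varepsilon/(2N)$. The concentric ball $B'$ of half the radius satisfies $n\nu_j(B')\ge cL^{\varepsilon/2}$. It thus contains a pilot point with probability tending to one. The cell $D$ of that point lies in $B$, so $\nu_j(D)^{-1}\ge(2us^N)^{-1}\ge nm^NL^{-2\varepsilon}$. ∎

## 6 Brownian motion case

We finish with the process and the pay-off of [8, Section 6]. Let $X$ be a one-dimensional standard Brownian motion started at $0$. Let $f_M(x)=x\vee0$ and $r=k=1$. Put $T=T_{M-1}$, $t=T_M-T_{M-1}$, and
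$$\omega(u)=(u^2-u+\tfrac13)^{1/2},\qquad\bar\omega=\int_0^1\omega(u)\,du.$$

**Theorem 10** *Suppose that $m=L^{a+o(1)}$ and $n=L^{b+o(1)}$, where $0<a<b<1$ and $2a+2b-3>\max\{a-b,-4a\}$. Then*
$$\frac{(L\log L)^{3/2}}{mn}\,\|g_{M-1}-\tilde f_{M-1}\|_{L^2(\nu_{M-1})}\ \longrightarrow\ \frac{15\,\bar\omega\sqrt{\pi tT}}{16\,a\sqrt{1-a}}\cdot\frac1{|Z|}\quad\text{in law},$$
*where $Z$ is a standard normal variable.*

The hypothesis says that the third term in Theorem 1(1) dominates the other two. In this range, the error at date $M-1$ tends to zero in probability if and only if $mn=o((L\log L)^{3/2})$. The limit law has infinite mean.

*Proof.* We omit the index $M-1$. The hypotheses imply $a+b>1$, so $K=L^{a+b-1+o(1)}$ grows like a power of $L$. Put
$$\beta=\frac\theta s\Big(\frac T{2\log(Ls)}\Big)^{1/2}=KL^{o(1)}.$$
The light cells move off to $\pm\infty$ uniformly as $L\to\infty$. On each of them,
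$$\mu_D=Ls\rho(x)\big(1+O(s\sqrt{\log L})\big),\qquad x\in D.\tag{15}$$
Let $\mathcal E$ be the family of selected light cells with $L_D=2$. Let $\mathcal E_+$ and $\mathcal E_-$ be its parts on the positive and negative half-lines.

*Step 1: reduction to $\mathcal E$.* For $D\in\mathcal E$, let $x_1,x_2$ be the positions of the two paths. Let $U_1,U_2\in[0,1]$ be the rescaled positions, and let $\xi_1,\xi_2$ be the next Brownian increments. Put
$$\zeta_D=\big((x_1+\xi_2)\vee0\big)-\big((x_1+\xi_1)\vee0\big).$$
In the rescaled coordinate $u$ of $D$, define $\Phi=\zeta_D(u-U_1)/(U_2-U_1)$. Let $\Phi=0$ outside the cells of $\mathcal E$.

The difference of the two responses is within $s|U_2-U_1|$ of $\zeta_D$. Hence $|g-\Phi|\preceq1$ uniformly on the cells of $\mathcal E$. The same holds on light cells that are unselected or have $L_D\le1$, since a constant is a minimizer there.

On a selected light cell with $L_D\ge3$, inequality (8) gives $\sup_D|g|\preceq d_D^{-1}$ uniformly, where $d_D$ is the range of the first three rescaled positions. Conditionally on the cells of the paths, $P(d_D\le\varepsilon)\le C\varepsilon^2$. So $d_D^{-3/2}$ has bounded conditional mean. The argument of Proposition 9 with $p=3/2$ bounds the sum of $d_D^{-2}$ over these cells by $K^{4/3}$, in the sense of $\preceq$.

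Combining these estimates with (12), we obtain
$$\|g-F-\Phi\|_{L^2(\nu)}^2\preceq m^{-4}+\frac mn+\frac{K^{4/3}}L.$$
The right side is smaller than $\beta^2/L$ by a power of $L$. Since $\int_0^1(u-U_1)^2du=\omega(U_1)^2$, (15) also gives
$$\|\Phi\|_{L^2(\nu)}^2=(1+o(1))\frac SL,\qquad S=\sum_{D\in\mathcal E}S_D,\qquad S_D=\frac{\mu_D\,\zeta_D^2\,\omega(U_1)^2}{(U_2-U_1)^2}.$$
It remains to find the limit law of $S/\beta^2$.

*Step 2: counting the cells.* Uniformly over distinct light cells,
$$P(D\in\mathcal E)=(1+o(1))\,\theta\mu_D\cdot\tfrac12\mu_D^2e^{-\mu_D},\qquad P(D,D'\in\mathcal E)\le(1+o(1))P(D\in\mathcal E)P(D'\in\mathcal E).$$
Let $H_\pm=\sum_{D\in\mathcal E_\pm}\sqrt{\mu_D}$ and $\mu(x)=Ls\rho(x)$. By (15),
$$E[H_+]=(1+o(1))\frac\theta{2s}\int\mu(x)^{7/2}e^{-\mu(x)}dx,$$
where the integral is over the light cells of the positive half-line.

Change variables by $|dx|=T\,d\mu/(x\mu)$. The range of $\mu$ exhausts $(0,\infty)$. On this range, $\sqrt{2T\log(Ls)}/x$ is bounded, and it tends to $1$ for fixed $\mu$. By dominated convergence,
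$$\frac{E[H_+]}\beta\to\frac12\Gamma\Big(\frac72\Big)=\frac{15\sqrt\pi}{16}.$$
Moreover $\mathrm{Var}(H_+)\le(\log L)E[H_+]+o(E[H_+]^2)$. So $H_+/\beta\to15\sqrt\pi/16$ in probability. The same holds for $H_-$.

*Step 3: the Laplace transform.* Condition on the pilot points and on the cell of each path. The variables $S_D$ are then independent. Fix $\lambda>0$, and put
$$\varepsilon_D=\frac{\sqrt{\lambda\mu_D}}\beta,\qquad\chi_D=1-E[e^{-\lambda S_D/\beta^2}],$$
where the expectation is conditional. Note that $\varepsilon_D\to0$ uniformly.

The densities of $U_1$ and $U_2$ are $1+o(1)$ uniformly. Substituting $U_1=u$ and $U_2=u+\varepsilon_Dy$, we get
$$\frac{\chi_D}{\varepsilon_D}=(1+o(1))\,E\int_0^1du\int_{\mathbf R}\big(1-e^{-\zeta_D^2\omega(u)^2/y^2}\big)1_{[0,1]}(u+\varepsilon_Dy)\,dy,$$
where the expectation is over $\xi_1,\xi_2$.

We have $|\zeta_D|\le|\xi_2-\xi_1|$. Also $\zeta_D$ tends to $\xi_2-\xi_1$ on $\mathcal E_+$ and to $0$ on $\mathcal E_-$. Furthermore,
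$$\int_{\mathbf R}(1-e^{-c^2/y^2})\,dy=2\sqrt\pi\,|c|,\qquad E|\xi_2-\xi_1|=2\sqrt{t/\pi}.$$
By dominated convergence along any sequence of cells, $\chi_D/\varepsilon_D$ tends uniformly to $4\bar\omega\sqrt t$ on $\mathcal E_+$ and to $0$ on $\mathcal E_-$.

The conditional Laplace transform of $S/\beta^2$ is $\prod_{D\in\mathcal E}(1-\chi_D)$. Step 2 and bounded convergence give
$$E[e^{-\lambda S/\beta^2}]\to\exp\big(-\tfrac{15}4\bar\omega\sqrt{\pi t\lambda}\big).$$
Since $E[e^{-\lambda c^2/Z^2}]=e^{-c\sqrt{2\lambda}}$ for $c>0$, it follows that
$$\frac{\sqrt S}\beta\to\frac{15}4\,\bar\omega\sqrt{\frac{\pi t}2}\cdot\frac1{|Z|}\quad\text{in law}.$$
Finally,
$$\frac\beta{\sqrt L}=(1+o(1))\frac{mn}{(L\log L)^{3/2}}\cdot\frac1{2a}\Big(\frac T{2(1-a)}\Big)^{1/2},$$
which gives the stated constant. ∎

## References

[1] Carbery, A., and J. Wright, Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbf R^n$, Math. Res. Lett. 8 (2001), 233–248.

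[2] Cohen, A., M. A. Davenport, and D. Leviatan, On the stability and accuracy of least squares approximations, Found. Comput. Math. 13 (2013), 819–834.

[3] Dell'Accio, F., A. Sommariva, and M. Vianello, Random sampling and unisolvent interpolation by almost everywhere analytic functions, arXiv:2303.14074.

[4] Glasserman, P., and B. Yu, Number of paths versus number of basis functions in American option pricing, Ann. Appl. Probab. 14 (2004), 2090–2119.

[5] Gregoratti, M., and D. Maran, Least singular value and condition number of a square random matrix with i.i.d. rows, arXiv:2004.06757.

[6] Györfi, L., M. Kohler, A. Krzyżak, and H. Walk, "A Distribution-Free Theory of Nonparametric Regression", Springer, 2002.

[7] Kusuoka, S., and Y. Morimoto, Stochastic mesh methods for Hörmander type diffusion processes, Adv. Math. Econ. 18 (2014), 61–99.

[8] Kusuoka, S., and Y. Morimoto, Least square regression methods for Bermudan derivatives and systems of functions, Preprint UTMS 2014–7, University of Tokyo, 2014.

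[9] Longstaff, F., and E. Schwartz, Valuing American options by simulation: a simple least-squares approach, Rev. Financ. Stud. 14 (2001), 113–147.

[10] Mourtada, J., T. Vaškevičius, and N. Zhivotovskiy, Distribution-free robust linear regression, arXiv:2102.12919.

[11] Oliveira, R. I., The lower tail of random quadratic forms with applications to ordinary least squares, Probab. Theory Related Fields 166 (2016), 1175–1194.

[12] Seifert, B., and T. Gasser, Finite-sample variance of local polynomials: analysis and solutions, J. Amer. Statist. Assoc. 91 (1996), 267–275.

[13] Stone, C. J., Optimal global rates of convergence for nonparametric regression, Ann. Statist. 10 (1982), 1040–1053.

[14] Tsitsiklis, J., and B. Van Roy, Regression methods for pricing complex American-style options, IEEE Trans. Neural Netw. 12 (2001), 694–703.

[15] Zanger, D. Z., General error estimates for the Longstaff–Schwartz least-squares Monte Carlo algorithm, Math. Oper. Res. 45 (2020), 923–946.
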